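\documentclass[preprint,a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{subroutine}{Subroutine}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}
\title{An Exact Algorithm of Linear Cost for Separable Convex Optimization
with Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact minimization of a separable convex function of $n$ variables
under linear ascending constraints. The function need not be smooth or strictly
convex. Exact methods reduce this problem to water-filling equations, and the
best known reduction uses equations with $\Theta(n\log n)$ terms in total. We
give a randomized algorithm that always returns an exact optimum and whose
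equations have $\bigO(n)$ terms in total, in expectation. Its other work is
also $\bigO(n)$. The bound is optimal, and it does not depend on the objective,
the size of the data, or an accuracy parameter. It continues to hold when the
partial sums are bounded from both sides.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $E=\{1,\ldots,n\}$. For $e\in E$, let $\alpha(e)\ge0$ and $\beta(e)>0$, and
let $w_e:[0,\beta(e)]\to\re\cup\{+\infty\}$ be convex, lower semicontinuous,
and finite on $(0,\beta(e))$. Our subject is
\begin{align}
\text{Problem }\Pi:\quad \text{Minimize}\quad & W(x):=\sum_{e=1}^n w_e(x(e))\nonumber\\
\text{subject to}\quad & 0\le x(e)\le\beta(e), && e\in E,\nonumber\\
& \sum_{e=1}^l x(e)\ge\sum_{e=1}^l\alpha(e), && 1\le l<n,\label{eq:asc}\\
& \sum_{e=1}^n x(e)=\sum_{e=1}^n\alpha(e)=:B.\nonumber
\end{align}
No variable can exceed $B$, so we take the $\beta(e)$ to be finite. The survey
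of Akhil and Sundaresan \cite{AS} describes applications of two main kinds.
\begin{itemize}
\item In inventory models, (\ref{eq:asc}) says that cumulative supply covers
cumulative demand.
\item In wireless communication, $\Pi$ describes power allocation under quality
of service requirements; see also D'Amico et al.\ \cite{DSP}.
\end{itemize}

Without (\ref{eq:asc}), the problem is solved by \emph{water-filling}. One finds
a common marginal cost $\eta$ at which the inverse derivatives of the $w_e$,
truncated to the allowed ranges, add up to $B$. For general convex functions
this scalar equation has no closed-form solution, and exact algorithms for $\Pi$
use it as a primitive. We charge each equation its number of terms. Evaluating
one inverse derivative, or performing one arithmetic operation, is charged one
unit. We call the total the \emph{cost} of the algorithm. The problem without
(\ref{eq:asc}) then has cost $\Theta(n)$, and we ask how much the ascending
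constraints add.

Morton et al.\ \cite{MRR} gave an exact algorithm for $w_e(t)=\lambda(e)t^p$.
Padakandla and Sundaresan \cite{PS} extended it to a class of smooth, strictly
convex functions. The main theorem of Akhil and Sundaresan \cite[Th.~3]{AS}
removes smoothness and strict convexity. Their algorithm solves $\bigO(n^2)$
equations and has cost $\bigO(n^3)$. The algorithm of Wang \cite{Wang} solves
$\bigO(n)$ equations, as does the pool-adjacent-violators method of Best et al.\
\cite{BCU} applied to the dual. These equations can still have $\Theta(n^2)$
terms in total. Vidal, Jaillet and Maculan \cite{VJM} showed that the solution of
a subproblem can replace its ascending constraints by bounds on single variables.
Their decomposition has cost $\Theta(n\log n)$. Vidal, Gribel and Jaillet
\cite{VGJ} obtained the same cost for two-sided constraints. The later algorithm
of Wu et al.\ \cite{WNH} is faster in experiments but quadratic in the worst
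case. To our knowledge, $\bigO(n\log n)$ is the best bound for arbitrary convex
functions. Scaling algorithms, such as Hochbaum's \cite{Hoc}, solve the
continuous problem only approximately, in a time that grows with the accuracy.

Linear bounds are known for special objectives. The string algorithm in
\cite{AS} handles $d$-separable functions without the bounds $\beta(e)$. The
recent heap evaluation algorithm of Berendsohn et al.\ \cite{BGK}, who also
credit independent work of G\"orgens, covers linear $w_e$ with $\beta(e)=1$ and
integral $\alpha(e)$. For quadratic objectives with general bounds, the
algorithms of Hochbaum and Hong \cite{HH} and Schoot Uiterkamp et al.\
\cite{SHG} take $\bigO(n\log n)$ time.

We show that $\Pi$ can be solved exactly at expected cost $\bigO(n)$ for all
convex $w_e$. Thus the ascending constraints add only a constant factor to the
cost of one water-filling. Like the algorithm of \cite{VJM}, and unlike that of
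\cite{AS}, ours chooses the truncation levels in its equations.

The optimum consists of \emph{blocks} of consecutive variables that share a
marginal cost. A block is cheap to find once its position and length are roughly
known. The difficulty is that there are $\log n$ possible scales for the length,
and the correct one varies along $E$. We show that each block contains a point
from which it can be reached through a doubling sequence of local solutions.
Following a sparse random sample of these sequences tells us which scales can be
skipped in each region.

Section \ref{sec:prelim} fixes the model and describes the blocks. Section
\ref{sec:main} states the algorithm and the main theorem. Section \ref{sec:two}
treats two-sided constraints, and Section \ref{sec:special} derives running times
for explicit objectives. The proofs for Sections \ref{sec:prelim} and
\ref{sec:main} are in the Appendix.

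Several ingredients come from earlier work. Threshold cuts and pooling are
standard in isotonic regression \cite{AO,BCU}. Replacing constraints by bounds is
the idea of \cite{VJM,VGJ}, and the gluing step of Section \ref{sec:two} is
essentially that of \cite{VGJ}. Finding the block over one point parallels the
bridge step of Kirkpatrick and Seidel \cite{KS}, and we do it with Chan's
random-order technique \cite{Chan}. The reduction to a search on a tree, and the
sampling procedure that performs this search at linear cost, are to our knowledge
new.

\section{Preliminaries}\label{sec:prelim}

An \emph{interval} is a set $(a,b]=\{a+1,\ldots,b\}\subseteq E$. Its
\emph{positions} are $a,\ldots,b$. For $\eta\in\re$, let $H_e^-(\eta)$ and
$H_e^+(\eta)$ be the smallest and the largest minimizer of $w_e(t)-\eta t$ on
$[0,\beta(e)]$. These are the truncated generalized inverses of \cite{AS}. Given
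levels $-\infty\le\underline t_e\le\overline t_e\le+\infty$, write $[t]_e$ for
the projection of $t$ on $[\underline t_e,\overline t_e]$. The objective is
accessed in two ways only.
\begin{itemize}
\item[(E)] Evaluate $H_e^-(\eta)$ and $H_e^+(\eta)$, at cost $1$.
\item[(S)] Given an interval $I$, levels, and a number $z$, find the smallest
$\eta$ with $\sum_{e\in I}[H_e^+(\eta)]_e\ge z$, at cost $|I|$. The answer is
$+\infty$ if no real $\eta$ qualifies.
\end{itemize}
Arithmetic operations, comparisons, and draws of a uniform random number cost $1$
each.

To treat jumps and saturated variables uniformly, we enlarge the set of marginal
costs to
\[
\Theta=\big(\{-\infty\}\times(-\infty,0]\big)\cup\big(\re\times[0,1]\big)
\cup\big(\{+\infty\}\times[0,\infty)\big),
\]
ordered lexicographically, and put
\begin{gather*}
H_e(\eta,\tau)=(1-\tau)H_e^-(\eta)+\tau H_e^+(\eta)\qquad(\eta\in\re),\\
H_e(-\infty,\tau)=\tau,\qquad H_e(+\infty,\tau)=\beta(e)+\tau .
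\end{gather*}
The order on $\Theta$ is dense and has the least upper bound property. Each $H_e$
is a nondecreasing map of $\Theta$ onto $\re$, so it is continuous in the order
topology. Hence a function
\begin{equation}\label{eq:wf}
\theta\mapsto\sum_{e\in I}[H_e(\theta)]_e-z
\end{equation}
that takes both negative and nonnegative values has a smallest zero.

This zero can be computed at cost $\bigO(|I|)$. The values of (\ref{eq:wf}) at
$(\pm\infty,0)$, followed if necessary by one call of (S), give its first
coordinate. What remains is a sum of $|I|$ truncated affine functions of $\tau$,
whose smallest zero is found in linear time by breakpoint search \cite{Bru}; the
method is recalled in Section \ref{sec:special}. We call this computation
\emph{solving one equation on $I$}.

We state the optimality condition for a more general problem. In problem
$\Pi^{\pm}$, the constraints (\ref{eq:asc}) are replaced by
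$L_l\le X_l\le U_l$, where $X_l=\sum_{e\le l}x(e)$, $L_0=U_0=0$ and $L_n=U_n=B$.

\begin{prop}\label{prop:opt}
Let $\Pi^\pm$ be feasible. Let $x(e)=H_e(\theta_e)$ satisfy $L_l\le X_l\le U_l$
for all $l$. Suppose that $\theta_l>\theta_{l+1}$ only if $X_l=L_l$, and that
$\theta_l<\theta_{l+1}$ only if $X_l=U_l$. Then $0\le x\le\beta$, and $x$ is
optimal.
\end{prop}

In the following definitions, and in the algorithm, the $\alpha(e)$ may be any
real numbers. For $I=(a,b]$, put
\[
G_l(\theta)=\sum_{e\le l}\big(H_e(\theta)-\alpha(e)\big),\qquad g_I=G_b-G_a .
\]
Let $r(I)$ be the smallest zero of $g_I$. Let $c_I(\theta)$ be the smallest
minimizer of $G_l(\theta)$ over $a\le l\le b$. An interior position of $I$ is a
\emph{cut} of $I$ if it equals $c_I(\theta)$ for some $\theta$. The cuts divide
$I$ into its \emph{blocks}. A nonempty interval with no cut is a \emph{pool}.
Finally, define
\[
x^I(e)=H_e(r(P))\qquad\text{for $e$ in the block $P$ of $I$.}
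\]
Given the blocks, $x^I$ is obtained at cost $\bigO(|I|)$.

\begin{prop}\label{prop:blocks}
The following hold for every interval $I=(a,b]$.
\begin{itemize}
\item[(a)] The function $c_I$ is nonincreasing and takes the values $a$ and $b$.
\item[(b)] The blocks of $I$ are pools, and every pool contained in $I$ lies in
one of them.
\item[(c)] The values $r(P)$ of the blocks decrease strictly from left to right.
On each block, $x^I-\alpha$ has nonnegative partial sums and total zero.
\item[(d)] $\displaystyle\min_{a\le l\le b}G_l(\theta)
=G_a(\theta)+\sum_{e\in I}\min\{H_e(\theta)-x^I(e),0\}$ for all $\theta$.
\item[(e)] A pool with at least two elements is the union of two adjacent pools.
\end{itemize}
\end{prop}

By Propositions \ref{prop:opt} and \ref{prop:blocks}(c), $x^E$ solves $\Pi$
whenever $\Pi$ is feasible. It remains to find the blocks of $E$.

\section{The Main Result}\label{sec:main}

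Let $N=2^\nu$ be the least power of two with $N\ge n$. The dyadic subintervals of
$\{1,\ldots,N\}$ are the \emph{nodes} of a complete binary tree, and $|v|$ denotes
the length of node $v$.

Let $0\le j\le\nu$, and let $p\in E$ be a multiple of $2^j$. Define the window
\[
J(j,p)=\{e\in E:|e-p|\le2^{j+1}\},
\]
and let $P(j,p)$ be the block of $J(j,p)$ that contains $p$. The pair $(j,p)$ is
\emph{good} if $|P(j,p)|\ge2^j$. Each good pair has a \emph{seed}. The seed of
$(0,p)$ is $p$. For $j\ge1$, the seed of $(j,p)$ is that of $(j-1,p')$, where $p'$
is the smallest element of $J(j,p)$ for which $(j-1,p')$ is good.

A node $v$ of length $2^j$ is \emph{active} if it contains the seed of a good
pair $(j,p)$. We then call $p$ a \emph{witness} of $v$. An active node is
\emph{maximal} if it has no active proper ancestor. Lemma \ref{lem:seed} shows
that seeds are well defined and that every active node other than a leaf has an
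active child.

\begin{algorithm}\label{alg}
The input is an interval, renumbered as $E=\{1,\ldots,n\}$. The output is its
list of blocks.
\begin{enumerate}
\item Find the maximal active nodes with Subroutine \ref{sub:search}. For each
such node $v$, with $|v|=2^j$, record a witness $p_v$ and the interval
$P_v=P(j,p_v)$.
\item Discard $v$ if it is \emph{dominated} by some maximal active node $u$,
meaning that $|u|\ge2|v|$ and $|p_u-p_v|\le11|u|$.
\item Output the distinct intervals $P_v$ of the remaining nodes.
\item Apply Algorithm \ref{alg} to each maximal interval not covered in Step 3.
\hfill$\Box$
\end{enumerate}
\end{algorithm}

The first subroutine computes the blocks $P(j,p)$, and hence tests whether a node
is active. It uses an absolute integer constant $\sigma\ge2$, fixed in the
Appendix. We write $c_I(\theta-)$ for the value of $c_I$ just below $\theta$.

\begin{subroutine}\label{sub:locate}
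The input is an interval $I=(a,b]$ and an element $p\in I$. The output is the
block of $I$ containing $p$.
\begin{enumerate}
\item Divide the positions $a,\ldots,p-1$ into at most $\sigma$ \emph{left
ranges}, and the positions $p,\ldots,b$ into at most $\sigma$ \emph{right
ranges}. Each range consists of at most $\lfloor|I|/\sigma\rfloor+1$ consecutive
positions. For a left range $A$ and a right range $A'$, let $r(A,A')$ denote the
smallest zero of
\begin{equation}\label{eq:delta}
\Delta(\theta)=\min_{l\in A'}G_l(\theta)-\min_{l\in A}G_l(\theta).
\end{equation}
\item Initialize $\theta_{\rm lo}$ and $\theta_{\rm hi}$ to symbols below and
above all of $\Theta$.
\item Go through the pairs $(A,A')$ in uniformly random order. For each, test
whether $\theta_{\rm lo}<r(A,A')<\theta_{\rm hi}$, without computing $r(A,A')$.
If so, write $A=\{s,\ldots,s'\}$ and $A'=\{q,\ldots,q'\}$, and do the following.
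\begin{itemize}
\item Obtain $y=x^{(s,s']}$ and $y'=x^{(q,q']}$ with Algorithm \ref{alg}. Empty
intervals need no call.
\item Compute $\theta=r(A,A')$ as the smallest solution of
\begin{multline}\label{eq:bridge}
\sum_{s<e\le s'}\max\{H_e(\theta),y(e)\}+\sum_{s'<e\le q}H_e(\theta)\\
+\sum_{q<e\le q'}\min\{H_e(\theta),y'(e)\}=\sum_{s<e\le q'}\alpha(e).
\end{multline}
\item If $c_I(\theta)<p$, set $\theta_{\rm hi}=\theta$. Otherwise set
$\theta_{\rm lo}=\theta$.
\end{itemize}
\item Return $(c_I(\theta_{\rm hi}),\,c_I(\theta_{\rm hi}-)]$. \hfill$\Box$
\end{enumerate}
\end{subroutine}

The cost of testing a node is proportional to its length, so testing all nodes
would cost order $n\log n$. The second subroutine avoids most tests. Link every
active non-leaf node to its leftmost active child. The links divide the active
nodes into vertical \emph{chains}, each ending in a leaf. The highest node of a
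chain is its \emph{head}. From any active node we can \emph{climb} to the head of
its chain by testing the parent and the sibling at each step. A \emph{frontier}
is a set of nodes that partitions the leaves.

\begin{subroutine}\label{sub:search}
The input is a tree of height $\nu$. The output is the set of its maximal active
nodes.
\begin{enumerate}
\item Let the frontier $F$ be the set of leaves.
\item For $i=\nu,\nu-1,\ldots,5$, perform \emph{stage $i$} as follows. There are
no stages if $\nu<5$.
\begin{itemize}
\item Select each node of $F$ independently with probability $4^{-i}$.
\item Test the selected nodes, and climb from the active ones. Mark the ancestor
$i$ levels above each head reached, if it exists.
\item Replace $F$ by the inclusion-maximal nodes among those in $F$ and those
marked in this stage.
\end{itemize}
\item Test all nodes of $F$, and climb from the active ones. Report the
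inclusion-maximal nodes among the heads reached.
\item Apply Subroutine \ref{sub:search} to the subtree of each non-leaf node of
$F$ that is not contained in a reported node. \hfill$\Box$
\end{enumerate}
\end{subroutine}

\begin{thm}\label{thm:main}
Algorithm \ref{alg} terminates with probability one and always returns the blocks
of $E$. Its expected cost is at most an absolute constant times $n$. In
particular, every feasible instance of $\Pi$ is solved exactly at expected cost
$\bigO(n)$.
\end{thm}

The expectation is over the random choices of the algorithm only. The order $n$
is optimal even if only (E) and (S) are charged. To see this, take $\beta\equiv1$
and $\alpha=(0,\ldots,0,1)$, and let all $w_e$ vanish except one, chosen at
random, with $w_e(t)=-t$. Finding that function requires access to $\Omega(n)$
functions in expectation.

Theorem \ref{thm:main} is proved in the Appendix.

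\section{An Algorithm for Two-Sided Constraints}\label{sec:two}

\begin{thm}\label{thm:two}
Every feasible instance of $\Pi^\pm$ can be solved exactly at expected cost
$\bigO(n)$.
\end{thm}

We may take all $L_l$ and $U_l$ finite. For the analysis we use a strictly convex
substitute for $W$. Put $S=\sum_{e\in E}H_e$. All the $H_e$ are nondecreasing, so
$H_e=h_e\circ S$ for a nondecreasing map $h_e$ of $\re$ onto $\re$. Let
$\hat w_e:\re\to\re$ be a convex function with subdifferential $h_e^{-1}(t)$ at
$t$. It is strictly convex because $h_e$ is single-valued. The algorithm never
evaluates it.

A \emph{path} on $(a,b]$ is a sequence $X_a,\ldots,X_b$, with increments
$x(e)=X_e-X_{e-1}$. Fix end values within their bounds. The \emph{taut} path is
the unique path with these ends that minimizes $\sum\hat w_e(x(e))$ subject to
$L\le X\le U$. Restrictions of taut paths are taut. The Karush--Kuhn--Tucker
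conditions give three facts.
\begin{itemize}
\item[(i)] The taut path on $E$ satisfies the hypotheses of Proposition
\ref{prop:opt}, and so solves $\Pi^\pm$.
\item[(ii)] The minimizing path from $L_a$ to $L_b$ subject only to $X\ge L$ has
increments $x^{(a,b]}$, for $\alpha(e)=L_e-L_{e-1}$. The minimizing path from
$U_a$ to $U_b$ subject only to $X\le U$ is obtained likewise, with the order of
the variables reversed. By Theorem \ref{thm:main}, both have expected cost
$\bigO(b-a)$.
\item[(iii)] The minimizing path with given ends, subject only to bounds on its
increments, has increments $[H_e(\theta)]_e$ for a common $\theta$. It is found by
solving at most one equation.
\end{itemize}
The \emph{bottom} path of $(a,b]$ is the taut path from $L_a$ to $L_b$. The
\emph{top} path is the taut path from $U_a$ to $U_b$. The next two lemmas are
versions of the monotonicity and gluing arguments of \cite{VGJ}.

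\begin{lemma}\label{lem:mono}
If $X$ and $X'$ are taut on $(a,b]$, with $X_a\ge X'_a$ and $X_b\le X'_b$, then
$x\le x'$. Every taut path lies between the bottom and top paths.
\end{lemma}

\begin{proof}
Let $D=X-X'$ and suppose $x(e)>x'(e)$. Then $D_e>0$ or $D_{e-1}<0$. In the first
case, let $f>e$ be the first index with $D_f\le0$. In the second, let $f<e$ be
the last index with $D_{f-1}\ge0$. In both cases $x(f)<x'(f)$. Move a small
amount from $x(e)$ to $x(f)$, and the same amount from $x'(f)$ to $x'(e)$. The
new paths lie between the old ones, so they are feasible. By strict convexity the
sum of their objective values is smaller, a contradiction.

For the second claim, raise the right end of a taut path to $U_b$, and then its
left end to $U_a$. By the first claim, summed from the end that stays fixed,
neither step lowers the path anywhere. The comparison with the bottom path is
symmetric.
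\end{proof}

\begin{lemma}\label{lem:glue}
Let $I=(a,m]$ and $J=(m,b]$.
\begin{itemize}
\item[(a)] Fix $X_a$ and $X_b$. Suppose we know the taut paths on $I$ from $X_a$
to $L_m$ and to $U_m$, and those on $J$ from $L_m$ and from $U_m$ to $X_b$. Then
the taut path from $X_a$ to $X_b$ can be found at cost $\bigO(b-a)$.
\item[(b)] The top and bottom paths of $I\cup J$ can be found from those of $I$
and $J$ at cost $\bigO(b-a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:mono}, each increment of the desired path lies between the
corresponding increments of the two known paths. Conversely, a path from $X_a$ to
$X_b$ with such increments lies between the known paths, as one sees by summing
from $a$ on $I$ and from $b$ on $J$. It is therefore feasible. So these bounds on
the increments can replace $L\le X\le U$, and (iii) applies.

(b) By Lemma \ref{lem:mono}, the increments of the taut path on $I$ from $U_a$ to
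$L_m$ are at most those of the top path and at most those of the bottom path. Any
path from $U_a$ to $L_m$ with this property lies below the top path and above the
bottom path. Hence (iii) finds it. The path from $L_a$ to $U_m$ and the two such
paths on $J$ are found similarly. Now apply (a) twice.
\end{proof}

Call an interval \emph{easy} if the second path in (ii) is nowhere below the
first. Both paths are then feasible, so they are its top and bottom paths.
Intervals of length one are easy.

If an interval is not easy, its top and bottom paths meet. Otherwise the top path
never touches $L$ and the bottom path never touches $U$. By convexity they would
be the two paths in (ii), and the interval would be easy. By Lemma
\ref{lem:mono}, all taut paths on the interval pass through the meeting point.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Scan $E$ from left to right, forming easy \emph{pieces} and collecting them into
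\emph{groups}. A piece starts with length one. Double its length until the doubled
interval would not be easy or would leave $E$, or until its length equals that of
the preceding piece of its group. Close the group when two consecutive pieces
have equal length, or when $E$ is exhausted. By (ii), this has expected cost
$\bigO(n)$ and gives the top and bottom paths of all pieces.

Within a group, the lengths are strictly decreasing powers of two, except that the
last may be repeated. Apply Lemma \ref{lem:glue}(b) from right to left. The costs
form a geometric series, so we obtain the top and bottom paths of the group at a
cost linear in its length.

These two paths meet. In the last group they meet at position $n$. In any other
group, the union of the last two pieces is not easy, and the restrictions of both
paths to that union are taut. By Lemma \ref{lem:mono}, the taut path on $E$ passes
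through every such meeting point. Choose one in each group, and add the positions
$0$ and $n$. Between consecutive chosen points in the same group, the taut path is
already known. Between those in adjacent groups, Lemma \ref{lem:glue}(a) applies,
because the paths it needs are restrictions of the top and bottom paths of the
two groups. This costs $\bigO(n)$ in total, and (i) completes the proof.
\end{proof}

\section{Linear Running Time in a Special Case}\label{sec:special}

Suppose that (E) takes constant time and that (S) takes time $m\,\psi(m)$ on $m$
terms, with $\psi\ge1$ nondecreasing. Theorems \ref{thm:main} and \ref{thm:two}
then give expected running time $\bigO(n\,\psi(n))$. We describe a common
situation in which $\psi$ is constant.

Let $\mathcal V$ be a space of functions of $\eta$ that has fixed dimension and
contains the constants. Suppose each $H_e^+$ has $\bigO(1)$ given breakpoints,
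between which it is continuous and equal to given members of $\mathcal V$. Suppose
also that constant time suffices for (E), for evaluating a member of $\mathcal V$,
and for finding its first zero on an interval where it is continuous and
nondecreasing.

\begin{prop}
Under these assumptions, $\Pi$ and $\Pi^\pm$ can be solved exactly in expected
time $\bigO(n)$.
\end{prop}

\begin{proof}
We implement (S) by breakpoint search \cite{Bru}. Truncation adds at most two
breakpoints to each term. Keep a bracket for the answer, and merge all terms with
no breakpoint inside it into one member of $\mathcal V$. If $k$ breakpoints are
inside, evaluating the sum at their median takes time $\bigO(k)$ and halves $k$.
When none is left, one zero computation finishes the search. The total time is
linear in the number of terms.
\end{proof}

This covers linear and quadratic functions, the powers $\lambda(e)t^p$ of
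\cite{MRR}, and the logarithmic functions of power allocation, with arbitrary
bounds $\beta(e)$. It also covers objectives that mix a fixed number of such
families, provided the resulting equations of bounded size take constant time.

\section{Conclusion}

Separable convex minimization under one-sided or two-sided ascending constraints
reduces exactly to water-filling equations of expected total size $\bigO(n)$.
This removes the logarithmic factor from the decomposition bound and is optimal
up to a constant. The constant in our proof is large, and we make no claim about
practical speed. We do not know whether a deterministic algorithm can achieve
linear cost for arbitrary convex functions.

\appendix

\section{Proof of correctness and of the cost bound}

\subsection{Optimality and blocks}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
Let $y$ be feasible, with partial sums $Y_l$, and write
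$\theta_e=(\eta_e,\tau_e)$. For every nondecreasing $\varphi:\Theta\to\re$,
summation by parts gives
\begin{equation}\label{eq:abel}
\sum_e\varphi(\theta_e)\big(y(e)-x(e)\big)
=\sum_{l=1}^{n-1}\big(\varphi(\theta_l)-\varphi(\theta_{l+1})\big)(Y_l-X_l)\ge0 .
\end{equation}
Let $\varphi$ be the indicator of $\eta=+\infty$. Where $\eta_e=+\infty$ we have
$y(e)\le\beta(e)\le x(e)$, so (\ref{eq:abel}) forces $x(e)=y(e)=\beta(e)$.
Similarly, $x(e)=y(e)=0$ where $\eta_e=-\infty$. For the other $e$, the point
$x(e)$ minimizes $w_e(t)-\eta_et$ on $[0,\beta(e)]$. Thus $0\le x\le\beta$, and
\[
w_e(y(e))\ge w_e(x(e))+\eta_e\big(y(e)-x(e)\big)\qquad(\eta_e\in\re).
\]
Now let $\varphi$ be $\eta$, truncated to a bounded range that contains all finite
$\eta_e$. Then (\ref{eq:abel}) yields $W(y)\ge W(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blocks}]
By definition, $c_I(\theta)=c$ if and only if
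\begin{equation}\label{eq:cut}
g_{(l,c]}(\theta)<0\quad(a\le l<c),\qquad g_{(c,l]}(\theta)\ge0\quad(c<l\le b).
\end{equation}

(a) The second group of inequalities persists when $\theta$ increases, so $c_I$
cannot increase. For very small $\theta$, all the terms $H_e(\theta)-\alpha(e)$
are negative, and $c_I=b$. For very large $\theta$ they are all positive, and
$c_I=a$.

(b) By (\ref{eq:cut}), a cut of $I$ in the interior of a subinterval is also a cut
of that subinterval. Hence every pool in $I$ lies in one block.

Let $P=(s,q]$ be a block, with $s=c_I(\theta_s)$ and $q=c_I(\theta_q)$. For any
$\theta$, either $c_I(\theta)\ge q$ or $c_I(\theta)\le s$. In the first case
$c_I(\max\{\theta,\theta_q\})=q$. By (\ref{eq:cut}) and monotonicity,
$g_{(l,q]}(\theta)<0$ for $s\le l<q$, so $c_P(\theta)=q$. In the second case
$c_I(\min\{\theta,\theta_s\})=s$. Hence $g_{(s,l]}(\theta)\ge0$ for $s<l\le q$,
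so $c_P(\theta)=s$. Thus $P$ is a pool. The sign of $g_P(\theta)$ distinguishes
the two cases, and therefore
\begin{equation}\label{eq:side}
P\text{ lies to the left of }c_I(\theta)\iff\theta<r(P).
\end{equation}

(c) Apply (\ref{eq:side}) at a $\theta$ that produces the cut between two adjacent
blocks. This gives the strict decrease. At $\theta=r(P)$ the second case above
holds, and $g_P(\theta)=0$. This gives the remaining claims.

(d) On a block $P$ to the left of $c_I(\theta)$ we have $H_e(\theta)\le x^I(e)$ by
(\ref{eq:side}). By (c), such a block contributes $g_P(\theta)$ to the sum. On the
other blocks $H_e(\theta)\ge x^I(e)$, and they contribute zero. So the right-hand
side is $G_{c_I(\theta)}(\theta)$.

(e) Let $P$ and $P'$ be adjacent pools, with $P$ on the left and
$r(P)\le r(P')$. By (b), their union can have a cut only at their junction. This
would require $g_P(\theta)<0\le g_{P'}(\theta)$, that is,
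$r(P')\le\theta<r(P)$. Hence the union is a pool.

Now let a pool be partitioned into pools $P_1,\ldots,P_k$, from left to right,
with $k\ge2$. Suppose $r(P_1)>\cdots>r(P_k)$. At $\theta=r(P_2)$ we would have
$g_{P_1}<0\le g_{P_2\cup\cdots\cup P_k}$. Neither end would then be the smallest
minimizer of $G_l(\theta)$, and the pool would have a cut. So some two adjacent
parts can be merged into a pool. Start from singletons, and merge until two parts
remain.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We establish four facts and then combine them by induction on $n$.
\begin{enumerate}
\item Subroutine \ref{sub:locate} is correct, and its recursive calls are small.
\item Active nodes form chains, and a node is tested on windows of total length
proportional to its own.
\item Subroutine \ref{sub:search} is correct, and it tests nodes of expected total
length $\bigO(n)$.
\item Step 3 of Algorithm \ref{alg} outputs blocks that cover a fixed fraction of
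$E$.
\end{enumerate}
The constants hidden in $\bigO(\cdot)$ below do not depend on $\sigma$.

\begin{lemma}\label{lem:locate}
If its recursive calls are correct, Subroutine \ref{sub:locate} returns the block
of $I$ containing $p$. It makes at most $4(1+2\ln\sigma)$ such calls in
expectation, each on at most $|I|/\sigma$ elements. Its other cost is
$\bigO(\sigma^2|I|)$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:blocks}(d) to both minima in (\ref{eq:delta}), and use
the fact that $y$ and $y'$ have the same totals as $\alpha$ on their intervals.
This shows that $\Delta$ is the left side of (\ref{eq:bridge}) minus the right
side. So $\Delta$ has the form (\ref{eq:wf}). It takes both signs, because the
middle sum contains the term $e=p$. Hence $r(A,A')$ exists and is found by solving
one equation. Moreover,
\begin{equation}\label{eq:test}
r(A,A')\le\theta\iff
\exists\,l\in A\ \ \forall\,l'\in A':\ G_l(\theta)\le G_{l'}(\theta).
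\end{equation}
The right side of (\ref{eq:test}) and the value $c_I(\theta)$ depend only on the
differences $G_l-G_a$. They can therefore be computed at cost $\bigO(|I|)$.

We also need them just below $\theta$. Put $f_e=1$ if $\theta$ is the smallest
solution of $H_e(\cdot)=H_e(\theta)$, and $f_e=0$ otherwise. Each $f_e$ is found
by solving an equation with one term. Let $l<l'$. For all $\theta'<\theta$ close
enough to $\theta$, we have $g_{(l,l']}(\theta')\ge0$ exactly when either
$g_{(l,l']}(\theta)>0$, or $g_{(l,l']}(\theta)=0$ and $f_e=0$ throughout $(l,l']$.
Thus the relation $G_l(\theta')\le G_{l'}(\theta')$ is decided by comparing the
pairs
\[
\Big(G_l(\theta)-G_a(\theta),\ -\sum_{a<e\le l}f_e\Big)
\]
lexicographically. By (\ref{eq:cut}) and (\ref{eq:test}), this gives
$c_I(\theta-)$ and decides whether $r(A,A')<\theta$, at cost $\bigO(|I|)$. There
are at most $\sigma^2$ pairs of ranges, so the cost outside the recursive calls is
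as stated.

We have $c_I(\theta)<p$ if and only if the minimum of $G_l(\theta)$ over the left
ranges is at most its minimum over the right ranges. By (\ref{eq:test}), this is
equivalent to
\[
\theta\ge\theta^*:=\min_A\max_{A'}r(A,A').
\]
Consequently, among the values $r(A,A')$ of the pairs examined so far,
$\theta_{\rm hi}$ is the smallest that is at least $\theta^*$, and
$\theta_{\rm lo}$ is the largest that is below $\theta^*$. At the end,
$\theta_{\rm hi}=\theta^*$. By Proposition \ref{prop:blocks}(a), $c_I(\theta^*)$
is the largest value of $c_I$ below $p$, and $c_I(\theta^*-)$ is the smallest
value that is at least $p$. These are the ends of the required block.

The $k$th pair causes recursive calls only if, among the first $k$ pairs, its
value is the unique smallest one that is at least $\theta^*$, or the unique
largest one below $\theta^*$. Given the set of the first $k$ pairs, at most two of
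them qualify. So this has probability at most $2/k$. Each such pair causes at most
two calls, and $\sum_{k\le\sigma^2}4/k\le4(1+2\ln\sigma)$.
\end{proof}

\begin{lemma}\label{lem:seed}
\begin{itemize}
\item[(a)] Every pool with at least $2^j$ elements contains a $p$ such that
$(j,p)$ is good.
\item[(b)] The seed of a good pair $(j,p)$ is well defined and lies within
distance $4\cdot2^j$ of $p$.
\item[(c)] Every leaf in $E$ is active, and every active non-leaf node has an
active child.
\item[(d)] A node $v$ can be tested, and a witness found, by calls of Subroutine
\ref{sub:locate} on windows of total length $\bigO(|v|)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Split the pool repeatedly by Proposition \ref{prop:blocks}(e), keeping the
larger part, until we reach a pool $P$ with $2^j\le|P|<2^{j+1}$. It contains a
multiple $p$ of $2^j$, and $P\subseteq J(j,p)$. By Proposition
\ref{prop:blocks}(b), $P\subseteq P(j,p)$.

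(b) For $j\ge1$, apply (a) to the pool $P(j,p)$, with $j-1$ in place of $j$. This
shows that $p'$ exists. The successive displacements add up to at most
$2^{j+1}+2^j+\cdots\le4\cdot2^j$.

(c) Every pair $(0,p)$ is good. If $v$ contains the seed of a good pair $(j,p)$
with $j\ge1$, then one child of $v$ contains this point, which is also the seed of
the good pair $(j-1,p')$.

(d) Let $|v|=2^j$. By (b), there are $\bigO(1)$ possible witnesses. Finding the
seed of one of them takes, for each $k\le j$, $\bigO(1)$ calls on windows of
length at most $5\cdot2^k$.
\end{proof}

The next lemma is the main step. The only property of activity that it uses is
that every active non-leaf node has an active child.

\begin{lemma}\label{lem:search}
On a tree with $N$ leaves, Subroutine \ref{sub:search} reports exactly the maximal
active nodes. The expected total length of the nodes that it tests is $\bigO(N)$,
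and so is its expected other cost.
\end{lemma}

\begin{proof}
Call a node \emph{live} if it is in the current frontier $F$ or above it. Call it
\emph{clear} if neither it nor any ancestor is active. Every chain ends in a leaf,
so a chain with a live head meets $F$ in exactly one node. Thus the live heads
correspond bijectively to the active nodes of $F$. A climb that ends at the head
$u$ tests nodes of total length $\bigO(|u|)$. Put
\[
M=\sum_{u\text{ a live head}}|u| .
\]
Initially $M\le(\nu+1)N$.

\emph{Correctness.} Every maximal active node is a head, and ancestors of live
nodes are live. Hence Step 3 reports exactly the live maximal active nodes. The
others lie strictly below clear nodes of $F$, and Step 4 searches the subtrees of
exactly the clear non-leaf nodes of $F$.

\emph{Each stage leaves few live heads.} Condition on the frontier before stage
$i$. We claim that after this stage
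\begin{equation}\label{eq:mass}
\mathbb E\,M\le(i+2^{i+1})N .
\end{equation}
Heads of depth less than $i$ contribute at most $iN$. For a node $v$, let
$k_v\le2^i$ be the number of heads exactly $i$ levels below $v$ that are live
before the stage. Then $v$ is marked with probability
\[
q_v=1-(1-4^{-i})^{k_v}\ge\tfrac12\,4^{-i}k_v .
\]
Different nodes are marked independently, because their marks depend on the
selection of disjoint sets of frontier nodes. Let $\pi_v$ be the probability that
no proper ancestor of $v$ is marked. The $k_v$ heads have length $2^{-i}|v|$ each,
and they stay live only if no proper ancestor of $v$ is marked. Their expected
contribution, summed over $v$, is therefore at most
\[
\sum_v\pi_vk_v2^{-i}|v|\le2^{i+1}\sum_v\pi_vq_v|v|\le2^{i+1}N .
\]
The last inequality holds because $\sum_v\pi_vq_v|v|$ is the expected total length
of the inclusion-maximal marked nodes, which are disjoint. This proves
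(\ref{eq:mass}).

Given its starting frontier, stage $i$ tests nodes of expected total length
$\bigO(4^{-i}(N+M))$. By (\ref{eq:mass}) for stage $i+1$, or by the initial bound
if $i=\nu$, the expectation is $\bigO(2^{-i}N)$. The sum over all stages is
$\bigO(N)$. Step 3 tests total length $\bigO(N+M)$. Its expectation is $\bigO(N)$
by (\ref{eq:mass}) with $i=5$, or by the initial bound if $\nu<5$.

\emph{Little is left for Step 4.} Every non-leaf node of the final frontier was
marked in some stage. Let $\mathcal U_i$ be the set of heads whose ancestor $i$
levels up exists and is clear. Fix a leaf, and consider the highest active node
that contains it. Any member of $\mathcal U_i$ containing the leaf lies between
$0$ and $i-1$ levels below that node. So each leaf is in at most $i$ members of
$\mathcal U_i$, and $\sum_{u\in\mathcal U_i}|u|\le iN$.

In stage $i$, a head $u$ is reached with probability at most $4^{-i}$, and it then
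marks a node of length $2^i|u|$. The expected total length of the clear nodes ever
marked is therefore at most
\[
\sum_{i\ge5}4^{-i}\,2^i\,iN=\tfrac38N .
\]
It follows that the trees at recursion depth $k$ have at most $(3/8)^kN$ leaves in
total, in expectation. Summing over $k$ proves termination with probability one
and the bound on the tests.

\emph{Other cost.} Store each node of $F$ in an array, at the index of its first
element. In stage $i$, select array indices with probability $4^{-i}$ by drawing
the geometrically distributed gaps between them. A gap is obtained from one
uniform random number by repeated squaring and bisection, in $\bigO(i)$ expected
operations. The total is $\sum_{i\le\nu}\bigO(i(4^{-i}N+1))=\bigO(N)$.

A marked node lies strictly above the current frontier exactly when the array
holds a shorter node at its first element. If so, we step through the frontier
nodes inside it, delete them, and insert the marked node. Each tree node is
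deleted at most once during Step 2, so all deletions cost $\bigO(N)$. One
traversal of the tree finds the nodes needed in Steps 3 and 4. These costs add up
over the recursion as before.
\end{proof}

\begin{lemma}\label{lem:cover}
The intervals output in Step 3 of Algorithm \ref{alg} are blocks of $E$. Together
they contain at least $n/55$ elements. Steps 2 and 3 cost $\bigO(n)$.
\end{lemma}

\begin{proof}
Let $v$ be an undominated maximal active node, with $|v|=2^j$. Let $P$ be the
block of $E$ containing $p_v$, and let $2^k\le|P|<2^{k+1}$. By Lemma
\ref{lem:seed}, some $p\in P$ makes $(k,p)$ good, and the seed of this pair lies
within $6\cdot2^k$ of $p_v$. This seed is in an active node of length $2^k$, and
hence in a maximal active node $u$ with $|u|\ge2^k$. Every element of $u$ is
within $5|u|$ of $p_u$. Therefore $|p_u-p_v|\le11|u|$.

Since $v$ is undominated, $|u|\le|v|$. So $|P|<2^{j+1}$, and
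$P\subseteq J(j,p_v)$. Both $P$ and $P_v$ are pools containing $p_v$. By
Proposition \ref{prop:blocks}(b), applied to $J(j,p_v)$ and to $E$, each contains
the other. Thus $P_v$ is a block of $E$. Also $|P_v|\ge|v|$, because $(j,p_v)$ is
good.

By Lemma \ref{lem:seed}(c), each $e\in E$ lies in a maximal active node $v_0$.
Pass repeatedly to a dominating node, obtaining $v_0,v_1,\ldots,v_m$ with $v_m$
undominated. The length at least doubles at each step, so
\[
|e-p_{v_m}|\le5|v_0|+11\sum_{i=1}^m|v_i|\le27|v_m|\le27|P_{v_m}| .
\]
At most $55|P|$ elements lie within distance $27|P|$ of an interval $P$. The
distinct output blocks therefore have total length at least $n/55$.

For Step 2, let each maximal active node $u$ visit the elements within $11|u|$ of
$p_u$. Record at each element the largest length of a visitor. Then $v$ is
dominated exactly when the number recorded at $p_v$ is at least $2|v|$. The
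maximal active nodes are disjoint, so this costs $\bigO(n)$. Repeated blocks are
recognized by their left ends.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction on $n$ that Algorithm \ref{alg} is correct and has expected
cost at most $\kappa n$, for a constant $\kappa$ to be chosen. All recursive calls
are on fewer than $n$ elements. In particular, there are none when $n=1$.

By Lemma \ref{lem:locate} and the induction hypothesis, Subroutine
\ref{sub:locate} is correct. Its expected cost on a window $J$ is at most
$\mu|J|$, where
\[
\mu=C_1\sigma^2+\frac{4(1+2\ln\sigma)}{\sigma}\,\kappa
\]
and $C_1\ge1$ is an absolute constant. Each call uses fresh randomness, and its
answer does not depend on that randomness. Lemmas \ref{lem:seed},
\ref{lem:search} and \ref{lem:cover} therefore bound the expected cost of Steps
1--3 by $C_2\mu n$, with $C_2$ an absolute constant.

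By Lemma \ref{lem:cover}, the intervals in Step 4 are unions of blocks of $E$, of
total length at most $54n/55$. By Proposition \ref{prop:blocks}(b), their own
blocks are exactly those blocks of $E$. So the output is correct, and the expected
cost is at most
\[
C_2\mu n+\tfrac{54}{55}\kappa n .
\]
Choose $\sigma$ so that $4C_2(1+2\ln\sigma)/\sigma\le1/110$, and put
$\kappa=110\,C_1C_2\sigma^2$. Then $C_2\mu\le\kappa/55$, which completes the
induction.

Finally, one equation per block gives $x^E$ at cost $\bigO(n)$. If $\Pi$ is
feasible, this vector is optimal by Propositions \ref{prop:opt} and
\ref{prop:blocks}(c).
\end{proof}

\end{document}
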